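# Online Multiset Cover by Disks and Halfspaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online covering in which the elements are known in advance and the subsets arrive one at a time. A subset may be dismissed but never recalled, and unmet requirements incur penalties. The known competitive ratios are polynomial in the number $n$ of elements or in the ratio of penalties to costs, and for general set systems this is unavoidable.

We obtain a polylogarithmic ratio for geometric instances with bounded requirements. Suppose that the elements are points of $\{-\Delta,\dots,\Delta\}^3$, that every subset has unit cost and is supported on a halfspace, and that the requirements are at most $b$. For arbitrary penalties and integer coverages, we give a deterministic $O((b\log(b\Delta))^8)$-competitive algorithm. This includes covering planar grid points by disks of arbitrary radii.

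As a consequence, weighted set cover of grid points by disks or three-dimensional halfspaces has a one-pass semi-streaming $O(1)$-approximation. For real coordinates, unit costs and $b=1$, we obtain the competitive ratio $2^{O(\sqrt{\log n})}$. Polynomial lower bounds return if we allow a fourth dimension, large requirements, or two different costs.

**Keywords** Competitive analysis · Online multiset multicover · Geometric set cover · Semi-streaming · Macbeath regions

## 1 Introduction

We study the ONLINE MULTISET SUBMODULAR COVER problem (OMSC) of Halldórsson and Rawitz [17]. There is a universe $U$ of $n$ elements. Element $u_j$ has a requirement $b_j$, a penalty $p_j\ge 0$, and a nondecreasing submodular coverage function $f_j$ with values in $[0,b_j]$ and $f_j(\emptyset)=0$. A collection $\mathcal C$ of subsets pays

$$\mathrm{COST}(\mathcal C)\triangleq\sum_{S_i\in\mathcal C}c_i+\sum_j\pi_j(\mathcal C),\qquad\text{where}\quad \pi_j(\mathcal C)\triangleq p_j\bigl(b_j-f_j(\mathcal C)\bigr).$$

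Subsets arrive online. A subset can be taken only when it arrives, once in the *constrained* variant and in any number of copies in the *unconstrained* one. It can be dismissed at any later time. An algorithm is $\alpha$-*competitive* if, after every arrival, its expected cost is at most $\alpha\cdot\mathrm{OPT}$, where $\mathrm{OPT}$ is the least cost attainable with the subsets seen so far. In ONLINE MULTISET MULTICOVER (OMM), due to Fraigniaud et al. [16], $f_j(\mathcal C)=\min\{b_j,\sum_{S_i\in\mathcal C}a_{ij}\}$ for nonnegative integers $a_{ij}$.

For an example, consider an operator who serves known customers from leased transmitters. Sites are offered one at a time, and each reaches the customers in some disk. A lease can be cancelled, but a site that was declined or given up is lost. Customers who lack service must be compensated.

Let $\rho_{\max}$ be the largest ratio between the penalties that a subset can save and its cost. Every algorithm for OMM has ratio $\Omega(\sqrt{\rho_{\max}})$ [16]. For OMSC, this bound is matched in [17] when $\rho_{\max}$ is known, and matched up to a logarithmic factor otherwise. These guarantees deteriorate as coverage becomes more important. For set cover with mandatory coverage, the known bound is of order $\sqrt n$ [14].

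The lower bounds use set systems with no geometric structure, so it is natural to ask whether the operator can do better. One may hope to drop a disk whenever a few retained disks cover its customers. However, those disks may be dropped in turn, and the number needed to replace the first disk may be multiplied each time. We show how to prevent this growth.

### 1.1 Our Contribution

Our main result (Theorem 1) concerns OMM with unit costs and requirements at most $b$, where $U\subseteq\{-\Delta,\dots,\Delta\}^3$ and each support $\{u_j:a_{ij}>0\}$ is cut out by a halfspace. We give a deterministic algorithm with ratio

$$O\bigl((b\log(b\Delta))^8\bigr).$$

The ratio does not depend on the penalties or on the number of arrivals, and the algorithm needs no advance information about the subsets. Its collection always contains a solution of cost $O(b^4)\cdot\mathrm{OPT}$. The result holds in both variants, and it extends to OMSC instances in which any $b$ subsets containing an element satisfy it. By lifting, it applies to covering points by arriving disks and to hitting disks by arriving points. For set cover on a grid of polynomial size, it improves $O(\sqrt n)$ to $O(\log^8 n)$. We have not optimized exponents or constants.

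We complement it with three results.

- For arbitrary real coordinates, unit costs and $b=1$, there is a deterministic $2^{O(\sqrt{\log n})}$-competitive algorithm (Theorem 2).
- Weighted set cover of stored grid points by a stream of disks or halfspaces in $\mathbb R^3$ has a deterministic $O(1)$-approximation in one pass and $n\cdot\mathrm{polylog}$ space (Theorem 3). To our knowledge, no constant ratio was known in this setting even for unit costs.
- Randomized algorithms have ratio $\Omega(n^{1/3})$ for halfspaces in $\mathbb R^4$, ratio $\Omega(b)$ for requirements $b$, and ratio $\Omega(\sqrt n)$ for disks with two different costs (Theorem 4).

The main idea is to view halfspaces as points of a parameter space and to reason about halfspaces that never arrive. Call a parameter *cheap* if a few retained subsets can replace its halfspace. By Carathéodory's theorem, every point in the convex hull of the cheap parameters is at most four times as expensive, however many convex combinations were used to reach it. We keep every dropped subset inside this hull, with slack. A round of dismissals then uses up an additive amount of slack, and the cost of replacement does not grow. Dimension three is needed to show that dismissals are possible whenever too many subsets are held.

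### 1.2 Related Work

The closest online results are those of [14, 16, 17]. Emek and Rosén [14] proved that $\Theta(\sqrt n)$ is the optimal one-pass semi-streaming ratio for set cover with a coverage certificate, and noted the connection to preemptive algorithms. See [5] for the one-pass space complexity and [6, 11] for multiple passes. The closest geometric result is due to Har-Peled et al. [18], who obtained a constant approximation for unweighted disk cover in near-linear space with a constant number of passes. For offline geometric covering, see [10, 12, 21].

In the more common online model, the subsets are known and the elements arrive [3]. Recent work in that model gives logarithmic ratios for hitting disks [8, 23]. There, a subset that was passed over remains available.

Our algorithm combines merge-and-reduce [7] with $\varepsilon$-kernels [2]. It measures errors by Macbeath regions [19], which have been used to approximate convex bodies [1, 4]. Lemma 2 is a version of their classical overlap property [15]. The analysis uses the Clarkson–Shor method [13], backwards analysis [22] and shallow cuttings [20]. Our lower bounds adapt an argument used in [14, 16], in which a last subset covers everything except a part for which the algorithm has probably dropped the best cover.

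### 1.3 Paper Organization

Section 2 gives definitions and tools. Section 3 presents the algorithm, and Section 4 bounds the number of subsets that it holds. Section 5 treats real coordinates and data streams. Section 6 contains the lower bounds, and Section 7 lists open problems.

## 2 Preliminaries

**Definition 1** An instance is *$b$-geometric* if $U\subset\mathbb R^3$, every subset has cost 1, and every subset has a *support* of the form $U\cap h$ for a halfspace $h$, such that for every $j$:

1. $f_j(\mathcal C)$ depends only on the members of $\mathcal C$ whose support contains $u_j$;
2. $f_j(\mathcal C)=b_j$ if there are at least $b$ such members.

The instance has *grid size* $\Delta\ge2$ if $U\subseteq\{-\Delta,\dots,\Delta\}^3$.

Unit-cost OMM with halfspace supports is $b$-geometric for $b=\max_j b_j$. Apart from these two conditions, we use only the monotonicity of $f_j$.

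The map $(u_1,u_2)\mapsto(u_1,u_2,u_1^2+u_2^2)$ turns disks into halfspaces. For hitting set, map a disk with center $(u_1,u_2)$ and radius $r$ to $(u_1,u_2,u_1^2+u_2^2-r^2)$. The disks containing any given point are then cut out by a halfspace. In both cases, integer data of magnitude $\Delta$ give grid size $O(\Del^2)$, where $\Del=\Delta$.

We describe our algorithms for the constrained variant. In the unconstrained variant, more than $b$ copies of a subset are never useful, so it suffices to present $b$ copies of each arrival. If $\sum_jp_jb_j<1$, rejecting everything is optimal. We therefore assume otherwise, so that $\mathrm{OPT}\ge1$ at all times. Halfspaces in $\mathbb R^3$ have VC dimension 4, so there are at most $(n+1)^4$ supports.

**Parameters.** For $z\in\mathbb R^3$ and a sign $\sigma\in\{+1,-1\}$, define the open halfspace

$$h^\sigma(z)\triangleq\{u:\sigma(z_1u_1+z_2u_2+z_3-u_3)>0\}.$$

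Since the defining expression is affine in $z$,

$$z\in\mathrm{conv}\{z^1,\dots,z^k\}\quad\Longrightarrow\quad h^\sigma(z)\subseteq\bigcup_i h^\sigma(z^i).\tag{1}$$

**Lemma 1** *For grid size $\Delta$, there is an integer $D=\Delta^{O(1)}$ with the following property. Every support has a sign $\sigma$ and a rational parameter $x\in[-D+1,D-1]^3$ of $O(\log\Delta)$ bits such that, whenever $\|z-x\|_\infty\le1/D$, the halfspace $h^\sigma(z)$ cuts out this support and has no element on its boundary.*

**Proof** Consider the linear system in $(a,a_0)$ that requires $a\cdot u+a_0\ge2$ on the support and $a\cdot u+a_0\le-2$ on the other elements. It is feasible, and by Cramer's rule it has a rational solution of $O(\log\Delta)$ bits. If $|a_3|<1/(2\Delta)$, replace $a_3$ by $1/(2\Delta)$. This changes each left-hand side by at most 1.

Dividing by $|a_3|$ gives a parameter of magnitude $\Delta^{O(1)}$ that separates the elements with margin $\Delta^{-O(1)}$. Moving the parameter by $1/D$ changes each value by at most $(2\Delta+1)/D$, which is below the margin for a suitable $D$. □

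We fix one such sign and parameter for each support, and write $\Lambda\triangleq[-D,D]^3$.

**Cheap halfspaces.** Let $\lambda\triangleq5000\,b^4$ and $\gamma\triangleq60\lambda$.

**Definition 2** An open halfspace $h$ is *cheap* for a collection $\mathcal H$ if there is a *witness* $\mathcal T\subseteq\mathcal H$ with

$$|\mathcal T|\le\gamma\qquad\text{and}\qquad\sum_{u_j\in h}\pi_j(\mathcal T)\le\gamma .$$

The halfspace $h$ need not correspond to an arriving subset. Given a sign $\sigma$, we call $z\in\Lambda$ cheap if $h^\sigma(z)$ is cheap. The sign will be clear from the context. The cheap parameters form a closed set, because every element of $h^\sigma(z)$ also lies in $h^\sigma(z')$ for all $z'$ close to $z$. Define

$$K(\mathcal H)\triangleq\mathrm{conv}\{z\in\Lambda: z\text{ is cheap for }\mathcal H\},$$

$$M(x,\mathcal H)\triangleq\{v:x+v\in K(\mathcal H)\text{ and }x-v\in K(\mathcal H)\}.$$

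The set $x+M(x,\mathcal H)$ is the *Macbeath region* of $K(\mathcal H)$ at $x$. Both $K$ and $M$ grow with $\mathcal H$.

Each element defines a plane of parameters whose halfspaces have that element on the boundary. If $z$ is cheap, then so are the vertices of its face in the arrangement of these planes within $\Lambda$. Hence $K(\mathcal H)$ is a polytope and $M(x,\mathcal H)$ is a polytope symmetric about the origin. Either may be empty.

**Tools.** Besides the theorems of Helly and Carathéodory, we use three known results.

**Fact 1** (kernels [2]) *For $0<\varepsilon<1$, every polytope $M\subset\mathbb R^3$ that is symmetric about the origin has $O(1/\varepsilon)$ vertices whose convex hull contains $(1-\varepsilon)M$. They can be found in polynomial time.*

**Fact 2** (shallow cuttings [20]) *Consider $N$ nonvertical planes in general position in $\mathbb R^3$, and let $t\ge1$. The points with at most $t$ planes below them can be covered by $O(1+N/t)$ closed, possibly unbounded simplices, such that the interior of each meets at most $t$ of the planes.*

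**Fact 3** (set pairs [9]) *Let $A_1,\dots,A_k$ be sets of size at most $a$, and let $B_1,\dots,B_k$ be sets of size at most $s$. If $A_i\cap B_j=\emptyset$ exactly when $i=j$, then $k\le\binom{a+s}{a}$.*

## 3 Covering by Merging Clusters

In this section we consider a $b$-geometric instance of grid size $\Delta$. Let

$$\ell\triangleq\bigl\lceil\log_2\bigl((b+1)(n+1)^4\bigr)\bigr\rceil=O(\log(b\Delta)),\qquad\varepsilon\triangleq\frac1{4\ell}.$$

Algorithm CLUSTER (Algorithm 1) partitions the subsets seen so far into *clusters*, each consisting of subsets of one sign. A cluster has a *rank* $r$ and a distinguished member, its *founder*. The founder's parameter $x$ is the *center* of the cluster. A cluster also has a *staff* $\mathcal T$, which is a collection of subsets that includes the founder and may include members of other clusters.

The algorithm holds the union $\mathcal H$ of all staffs. It does not need to store the lists of members. The *territory* of a cluster of rank $r\ge1$ is

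$$x+4\varepsilon r\,M(x,\mathcal T).$$

A cluster of rank 0 consists of its founder alone and has no territory. Two clusters of equal sign and equal rank, with centers $x$ and $x'$, are *mergeable* if

$$x'-x\in\varepsilon M(x,\mathcal H).\tag{2}$$

---

**Algorithm 1:** CLUSTER

Upon arrival of a subset $S$ with sign $\sigma$ and parameter $y$:

1. If $y$ lies in the territory of a cluster of sign $\sigma$, assign $S$ to that cluster, reject $S$, and stop.
2. Otherwise, accept $S$ and open a cluster with founder $S$, rank 0 and staff $\{S\}$.
3. While two clusters of some rank $r$, with centers $x$ and $x'$, are mergeable:
   - (a) Choose a set $V$ of $O(1/\varepsilon)$ vertices of $M(x,\mathcal H)$ with $\mathrm{conv}\,V\supseteq(1-\varepsilon)M(x,\mathcal H)$.
   - (b) Write each point of $x+V$ as a convex combination of at most four parameters that are cheap for $\mathcal H$. Let $\mathcal T^{\mathrm{new}}$ be the union of their witnesses, together with the founder at $x$.
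   - (c) Replace the two clusters by their union, with this founder, rank $r+1$ and staff $\mathcal T^{\mathrm{new}}$.
   - (d) Dismiss every subset that belongs to no staff.

---

The new staff is drawn from $\mathcal H$, so no subset is ever recalled. It has $O(\gamma/\varepsilon)$ members. By construction $K(\mathcal T^{\mathrm{new}})\supseteq x+\mathrm{conv}\,V$, and therefore

$$M(x,\mathcal T^{\mathrm{new}})\supseteq(1-\varepsilon)M(x,\mathcal H),\tag{3}$$

where $\mathcal H$ is the collection held before the merge.

We first show that mergeable centers have similar Macbeath regions.

**Lemma 2** *If (2) holds, then $M(x',\mathcal H)\subseteq(1+\varepsilon)M(x,\mathcal H)$.*

**Proof** Let $d=x'-x$ and $v\in M(x',\mathcal H)$. The points $x+d\pm v$ and $x-d/\varepsilon$ belong to $K(\mathcal H)$. So do their convex combinations

$$\frac{1}{1+\varepsilon}(x+d\pm v)+\frac{\varepsilon}{1+\varepsilon}\Bigl(x-\frac d\varepsilon\Bigr)=x\pm\frac{v}{1+\varepsilon}.\qquad\square$$

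The next lemma shows that the errors of successive merges only add up.

**Lemma 3** *At all times, every rank is at most $\ell$, and the territory of a cluster of positive rank contains the parameters of all its members.*

**Proof** We use induction on the operations. Steps 1 and 2 preserve both claims, so consider a merge.

First we show that at most $b+1$ subsets with any given support have been accepted. Let $y$ be the parameter of the support, and consider the end of an arrival by which $b+1$ such subsets were accepted. Suppose that all of them are in clusters of rank 0. Then they are held, and any $b$ of them witness that $y$ is cheap. Thus $0\in M(y,\mathcal H)$ and two of the clusters are mergeable, contrary to the termination of Step 3. So one of the subsets is in a cluster of positive rank. By the induction hypothesis, all later subsets with this support have been rejected.

Hence at most $2^\ell$ subsets have been accepted. A cluster of rank $r$ has exactly $2^r$ accepted members, so the new rank is at most $\ell$.

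Now let $M=M(x,\mathcal H)$ before the merge, and let $\theta=4\varepsilon r\le1$. Let $y$ be the parameter of a member of the cluster centered at $x'$. If $r=0$, then $y=x'$. Otherwise, $y-x'\in\theta M(x',\mathcal H)$ by the induction hypothesis. In both cases, Lemma 2 and (2) give

$$y-x\in\bigl(\theta(1+\varepsilon)+\varepsilon\bigr)M.$$

The same containment holds for members of the cluster centered at $x$, for which $y-x\in\theta M$. Since $\varepsilon\le1/4$,

$$\frac{\theta(1+\varepsilon)+\varepsilon}{1-\varepsilon}=\theta+\frac{(2\theta+1)\varepsilon}{1-\varepsilon}\le\theta+4\varepsilon .$$

By (3), $y-x\in4\varepsilon(r+1)M(x,\mathcal T^{\mathrm{new}})$, as required. □

It follows that the algorithm always retains a good solution.

**Lemma 4** *After every arrival there is $\mathcal O\subseteq\mathcal H$ with $\mathrm{COST}(\mathcal O)\le8\gamma\cdot\mathrm{OPT}$.*

**Proof** Let $S$ be a subset that has arrived and is not held. Its cluster has positive rank, so by Lemma 3 its parameter lies in $K(\mathcal H)$. By Carathéodory's theorem and (1), its support is contained in the union of at most four cheap halfspaces. Let $\mathcal T_S\subseteq\mathcal H$ be the union of their witnesses. Then

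$$|\mathcal T_S|\le4\gamma\qquad\text{and}\qquad\sum_{u_j\in\mathrm{supp}(S)}\pi_j(\mathcal T_S)\le4\gamma .$$

Obtain $\mathcal O$ from an optimal solution $\mathcal C^*$ by replacing each member $S\notin\mathcal H$ with $\mathcal T_S$. If $u_j$ is in the support of a replaced subset $S$, then $\pi_j(\mathcal O)\le\pi_j(\mathcal T_S)$. Otherwise, $\mathcal O$ includes every member of $\mathcal C^*$ whose support contains $u_j$, so $\pi_j(\mathcal O)\le\pi_j(\mathcal C^*)$. Hence $\mathrm{COST}(\mathcal O)\le8\gamma|\mathcal C^*|+\sum_j\pi_j(\mathcal C^*)$. □

## 4 Bounding the Number of Clusters

It remains to show that a merge is possible whenever there are many more clusters than $\mathrm{OPT}$. The constructions in this section are used only in the analysis of CLUSTER.

Fix a collection $\mathcal O$ and an integer $\kappa\ge1$ with $\mathrm{COST}(\mathcal O)\le\kappa$. Let $\mathcal X$ be a collection disjoint from $\mathcal O$ with $|\mathcal X|\ge4\kappa$. Let $Q$ be a tetrahedron with $U$ in its interior.

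We identify each member of $\mathcal O\cup\mathcal X$ with an open halfspace that cuts out its support and has no element on its boundary. By an arbitrarily small perturbation, we may assume that no four of their boundary planes and the facet planes of $Q$ share a point.

Consider a collection $\mathcal G$ with $\mathcal O\subseteq\mathcal G\subseteq\mathcal O\cup\mathcal X$. The *depth* of a point is the number of members of $\mathcal G$ that contain it. A point is *shallow* if its depth is less than $2b$. A *vertex* is a point of $Q$ that is the unique common point of three planes of $\mathcal G$ and $Q$.

Give weight 1 to every shallow vertex and weight $\pi_j(\mathcal O)$ to every shallow element $u_j$. The *weight of a halfspace* is the total weight that it contains. The next two lemmas do not use the grid.

**Lemma 5** *Every open halfspace $h$ of weight at most $18\lambda$ is cheap for $\mathcal G$.*

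**Proof** We construct $\mathcal T\subseteq\mathcal G$ with $|\mathcal T|\le\gamma$ such that

$$\text{every }u\in h\cap Q\text{ lies in at least }\min\{b,\mathrm{depth}(u)\}\text{ members of }\mathcal T.\tag{4}$$

This suffices. An element of $h$ of depth at least $b$ pays no penalty under $\mathcal T$. Any other element of $h$ is shallow and has $\pi_j(\mathcal T)=\pi_j(\mathcal G)\le\pi_j(\mathcal O)$. The total penalty in $h$ is thus at most $18\lambda\le\gamma$.

*Case 1: some $w\in h\cap Q$ has depth less than $b$.* Let $\mathcal T$ consist of the members that contain $w$ and the members whose boundary passes through a shallow vertex in $h$. Then $|\mathcal T|\le b+54\lambda\le\gamma$.

Fix $u\in h\cap Q$. Order the members that contain $u$ but not $w$ by where the segment from $w$ to $u$ meets their boundaries. To prove (4), it suffices to show that each member $g$ among the first $b$ is in $\mathcal T$.

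Let $v$ be the point where the segment meets the boundary of $g$. A member containing $v$ either contains $w$ or precedes $g$ in the order. Hence $v$ is shallow. Let $F$ be the set of points of $Q$ that lie on the boundary of $g$ and outside every member that does not contain $v$. This is a polytope, and all of its points are shallow. Since it contains $v\in h$, one of its extreme points lies in $h$. That point is a shallow vertex on the boundary of $g$, so $g\in\mathcal T$.

*Case 2: every point of $h\cap Q$ has depth at least $b$.* Call a collection of at most four members of $\mathcal G$ a *small cover* if its union contains $h\cap Q$. After any $b-1$ members are removed, $\mathcal G$ still covers $h\cap Q$. By Helly's theorem, applied to the convex sets $(h\cap Q)\setminus g$, it still includes a small cover.

Choose a minimal family $A_1,\dots,A_k$ of small covers such that every set of at most $b-1$ members is disjoint from one of them. By minimality, for each $i$ some set $B_i$ of at most $b-1$ members meets every $A_j$ except $A_i$. Fact 3 gives $k\le\binom{b+3}{4}\le b^4$.

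Let $\mathcal T=\bigcup_iA_i$, so $|\mathcal T|\le4b^4\le\gamma$. This collection covers $h\cap Q$ after the removal of any $b-1$ members, which implies (4). □

Next we choose $\mathcal G$ so that many members of $\mathcal X$ have small weight.

**Lemma 6** *There is a choice of $\mathcal G$ with $|\mathcal G|\le3\kappa$ such that the total weight is at most $\lambda\kappa$, and at least $|\mathcal X|/4$ members of $\mathcal X\setminus\mathcal G$ have weight at most $\lambda$.*

**Proof** We first count the shallow vertices of any $\mathcal G$ with $|\mathcal G|\le3\kappa$. Sample each member independently with probability $p=1/(2b)$, and remove the sampled halfspaces from $Q$. The remaining polytope has at most $2(|\mathcal G|+4)\le14\kappa$ extreme points. A given shallow vertex is one of them with probability at least $p^3(1-p)^{2b-1}\ge p^3/e$. So there are at most

$$\nu\triangleq310\,b^3\kappa$$

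shallow vertices. The total weight is at most $\nu+\kappa\le\lambda\kappa$.

Order $\mathcal X$ uniformly at random as $g_1,g_2,\dots$, and let $\mathcal G_i=\mathcal O\cup\{g_1,\dots,g_i\}$ for $i\le2\kappa$. Since $|\mathcal O|\le\kappa$, we have $|\mathcal G_i|\le3\kappa$. Define

$$\Phi_i\triangleq\sum_v\mathrm{weight}(v)\bigl(2b-\mathrm{depth}(v)\bigr),$$

where the sum is over the shallow vertices and shallow elements for $\mathcal G_i$. Then $0\le\Phi_i\le2b(\nu+\kappa)$.

Let $W_i$ be the weight of $g_i$ with respect to $\mathcal G_{i-1}$. Let $N_i$ be the number of shallow vertices of $\mathcal G_i$ on the boundary of $g_i$. Adding $g_i$ raises the depth of its points by one, and creates vertices only on its boundary. Thus

$$\Phi_i\le\Phi_{i-1}-W_i+2bN_i .$$

Given $\mathcal G_i$, the last halfspace $g_i$ is uniform among $i$ choices, and each vertex lies on three planes. Hence $\mathbb E[N_i]\le3\nu/i$. Summing over $i$,

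$$\sum_{i=\kappa+1}^{2\kappa}\mathbb E[W_i]\le2b(\nu+\kappa)+6b\nu\le2500\,b^4\kappa=\frac{\lambda\kappa}{2}.$$

So for some $i$ and some outcome $\mathcal G$ of $\mathcal G_{i-1}$, the members of $\mathcal X\setminus\mathcal G$ have average weight at most $\lambda/2$. At least half of them have weight at most $\lambda$, and $|\mathcal X\setminus\mathcal G|\ge|\mathcal X|/2$. □

We now return to the grid and to the parameter space.

**Lemma 7** *Suppose that all members of $\mathcal X$ have the same sign. Then there are $O(\kappa)$ possibly degenerate tetrahedra in $\Lambda$ that consist of parameters cheap for $\mathcal O\cup\mathcal X$ and together contain the parameters of at least $|\mathcal X|/4$ members of $\mathcal X$.*

**Proof** By reflection, assume that the sign is $+1$. Choose the halfspaces of this section by slightly perturbing the parameters of Lemma 1. Take $\mathcal G$ from Lemma 6, and call a member of $\mathcal X\setminus\mathcal G$ *light* if its weight is at most $\lambda$. No weighted point lies on the boundary of a light member.

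Let $0<\delta\le1$ be a lower bound on the positive weights. Replace a point $v$ of positive weight $w$ by $\lceil w/\delta\rceil$ quadruples of nearby points in general position, each quadruple having $v$ in its convex hull. There are $N\le8\lambda\kappa/\delta$ new points. If they are close enough to the original points, each light member contains at most $t=\lceil8\lambda/\delta\rceil$ of them and has none on its boundary. In the other direction, any halfspace that contains at most $2t$ new points has weight at most $2t\delta\le18\lambda$.

A new point $u$ lies in $h^{+1}(z)$ exactly when $z$ is strictly above the plane $z_3=u_3-z_1u_1-z_2u_2$. Apply Fact 2 to these planes. We obtain $O(\kappa)$ simplices that cover the perturbed parameters of the light members. Keep only the simplices that contain such a parameter.

At most $t$ planes meet the interior of a kept simplex. Of the other planes, at most $t$ lie below it, since they lie strictly below its light parameter. So every point of the simplex is strictly above at most $2t$ planes, and its halfspace is cheap by Lemma 5. Intersect each kept simplex with $\Lambda$, and split the result into $O(1)$ tetrahedra.

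Finally, let the perturbation tend to zero. Pass to a subsequence along which the light members and their assignment to tetrahedra are fixed, and the corners of the tetrahedra converge. The limiting tetrahedra contain the unperturbed parameters. Their points are cheap, because the set of cheap parameters is closed. □

A tetrahedron of cheap parameters has room for only a few centers.

**Lemma 8** *Fix a sign and a rank, and let $Z\subseteq\Lambda$ be a tetrahedron of parameters that are cheap for $\mathcal H$. If no two clusters are mergeable, then $Z$ contains the centers of $O(\log^6(b\Delta))$ clusters of this sign and rank.*

**Proof** Let $\delta=\varepsilon/(12D^2)$ and $\eta=\varepsilon/16$. Write each center in $Z$ as a convex combination of the four corners. Classify the center by the index of its largest coefficient and, for each of the other three coefficients, by which of the intervals

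$$[0,\delta],\quad(\delta,\delta(1+\eta)],\quad(\delta(1+\eta),\delta(1+\eta)^2],\quad\dots$$

contains it. There are $O\bigl((\eta^{-1}\log(1/\delta))^3\bigr)=O(\log^6(b\Delta))$ classes. We show that two clusters in the same class are mergeable.

Let their centers be $x=\sum_{i=0}^3\alpha_iz^i$ and $x'=\sum_{i=0}^3\alpha_i'z^i$, where 0 is the index of the largest coefficient. Write

$$x'-x=\sum_{i=1}^3(\alpha_i'-\alpha_i)(z^i-z^0)=v+w,$$

where $v$ collects the terms with $\alpha_i>\delta$ and $w$ collects the others.

Each term of $v$ has $|\alpha_i'-\alpha_i|\le\eta\alpha_i$. Moving from $x$ to $x\pm2v/\varepsilon$ therefore changes each of $\alpha_1,\alpha_2,\alpha_3$ by at most an eighth of its value. It changes $\alpha_0\ge1/4$ by at most $1/8$. Hence $x\pm2v/\varepsilon\in Z$.

Also, $\|2w/\varepsilon\|_\infty\le12\delta D/\varepsilon=1/D$. By Lemma 1, the points $x\pm2w/\varepsilon$ lie in $\Lambda$ and cut out the same support as $x$. They are cheap because $x$ is.

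Taking midpoints gives $x\pm(x'-x)/\varepsilon\in K(\mathcal H)$, which is (2). □

We can now prove the main result.

**Theorem 1** *Algorithm CLUSTER is $O((b\log(b\Delta))^8)$-competitive for $b$-geometric instances of grid size $\Delta$, in both the constrained and the unconstrained variants. After every arrival, its collection contains a solution of cost $O(b^4)\cdot\mathrm{OPT}$.*

**Proof** Consider the state after an arrival, when no two clusters are mergeable. Let $L=\log(b\Delta)$. Take $\mathcal O$ from Lemma 4, and let $\kappa=\lceil8\gamma\cdot\mathrm{OPT}\rceil=O(\gamma\cdot\mathrm{OPT})$.

Fix a sign and a rank, and let $\mathcal X$ consist of the corresponding founders that are not in $\mathcal O$. If $|\mathcal X|\ge4\kappa$, then Lemma 7 places at least a quarter of their centers in $O(\kappa)$ tetrahedra. Since $\mathcal O\cup\mathcal X\subseteq\mathcal H$, Lemma 8 applies to each tetrahedron. In either case, $|\mathcal X|=O(\kappa L^6)$.

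There are two signs and at most $\ell+1$ ranks, and at most $\kappa$ founders are in $\mathcal O$. So there are $O(\kappa L^7)$ clusters. Each staff has $O(\gamma L)$ members, and the staffs have total size $O(\gamma^2L^8)\cdot\mathrm{OPT}$. The penalty of $\mathcal H$ is at most that of $\mathcal O$, which is at most $8\gamma\cdot\mathrm{OPT}$. The theorem follows since $\gamma=O(b^4)$. □

For fixed $b$, the algorithm runs in polynomial time, although with a very large exponent. Indeed, $K(\mathcal H)$ is generated by $O(n^3)$ arrangement vertices of $O(\log\Delta)$ bits each, and cheapness can be tested by enumerating witnesses.

## 5 Real Coordinates and Data Streams

### 5.1 Real Coordinates

Lemma 8 needs the grid, but Lemmas 5 and 6 do not. Combining them with ordinary merge-and-reduce gives a weaker ratio that is still subpolynomial.

**Theorem 2** *There is a deterministic $2^{O(\sqrt{\log n})}$-competitive algorithm for 1-geometric instances with arbitrary real coordinates.*

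**Proof** When $b=1$, a subset is determined by its support. We reject repeated supports, so at most $m=(n+1)^4$ subsets are processed. Let $d=\lceil\sqrt{\log_2m}\rceil$ and $\beta=2^d$.

We keep collections $\mathcal H_0,\dots,\mathcal H_d$, called *levels*, and hold their union $\mathcal H$. New subsets enter $\mathcal H_0$. At any moment, let $\mathcal O$ be a best solution within $\mathcal H$, and let $\kappa=\lceil\mathrm{COST}(\mathcal O)\rceil$.

To *compress* $\mathcal H_i$, apply Lemma 6 to $\mathcal X=\mathcal H_i\setminus\mathcal O$ and remove from $\mathcal X$ the members of small weight that the lemma provides. Repeat until fewer than $4\kappa$ members remain. Let $\mathcal G^*$ be the union of $\mathcal O$, all the collections $\mathcal G$ used, and the remaining members. Then $|\mathcal G^*|\le c\kappa\log m$ for an absolute constant $c$. By Lemma 5, every member of $\mathcal H_i$ is cheap for $\mathcal G^*$. We empty $\mathcal H_i$ and add $\mathcal G^*$ to $\mathcal H_{i+1}$.

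We compress a level whenever it has at least $\beta c\kappa\log m$ members. By induction, level $i$ receives at most $m/\beta^i$ insertions. Since $\beta^d\ge m$, level $d$ is never compressed.

Compressing level $i$ replaces each of its members by at most $\gamma$ members of level $i+1$ and a penalty of at most $\gamma$. By downward induction on the level, every subset that has arrived can be replaced by held subsets and penalties of total cost at most $(2\gamma)^d$. Hence $\kappa\le2(2\gamma)^d\,\mathrm{OPT}$, and

$$\mathrm{COST}(\mathcal H)\le(d+1)\beta c\kappa\log m+\kappa=2^{O(\sqrt{\log n})}\cdot\mathrm{OPT}.\qquad\square$$

### 5.2 Weighted Covering in One Pass

A streaming algorithm pays only for the subsets that it finally outputs. This allows us to handle general costs.

**Theorem 3** *Let $U\subseteq\{-\Delta,\dots,\Delta\}^3$ be a stored set of $n$ points. Suppose that $m$ halfspaces with integer costs in $[1,W]$ arrive in a stream and together cover $U$. A deterministic one-pass algorithm finds a cover of $O(1)$ times the minimum cost, using $n\cdot\mathrm{polylog}(\Delta Wm)$ bits. The same holds for covering planar grid points by disks.*

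**Proof** For each cost range $[2^i,2^{i+1})$, run CLUSTER on the halfspaces in that range, using unit costs, unit requirements and unit penalties. In each run $\mathrm{OPT}\le n$, so the staffs have total size $O(n\log^8\Delta)$. In addition, store a cheapest halfspace containing each point. Each stored halfspace is represented by its identifier, cost, sign and parameter.

Consider an arriving halfspace $h$ of cost $c$ that is not stored at the end. By the proof of Lemma 4, at most $4\gamma$ stored halfspaces in its cost range cover all but $4\gamma$ of its points. Each remaining point lies in a stored halfspace of cost at most $c$. Thus $h$ can be replaced at cost at most $12\gamma c$, and a cheapest cover among the stored halfspaces is a $12\gamma$-approximation.

This cover can be found by exhaustive search within the stated space. The steps of CLUSTER can also be carried out by enumeration in this space. Every relevant vertex, facet and witness is specified by $O(1)$ stored points and halfspaces, and $V$ has $O(\log\Delta)$ members. □

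This implementation saves space at the expense of running time.

## 6 Lower Bounds

We show that a polylogarithmic competitive ratio is impossible without the restrictions on dimension, requirements and costs. All instances below lie on grids of polynomial size.

**Theorem 4** *In both variants, every randomized online algorithm has competitive ratio*

1. *$\Omega(n^{1/3})$ for unit costs and unit requirements, when the supports are halfspaces in $\mathbb R^4$, or axis-parallel rectangles in the plane;*
2. *$\Omega(b)$ for $b$-geometric instances of OMM with $n=b^3$ elements;*
3. *$\Omega(\sqrt n)$ for disks with unit requirements and two different costs.*

**Proof** Let $r\ge2$ be an integer, and let every penalty be $r$. In each case we construct an initial sequence with $\mathrm{OPT}\le r$ that includes $r^2$ special subsets of unit cost. For each special subset $S$, we give a continuation after which $\mathrm{OPT}\le3$, while every solution without $S$ costs at least $r$.

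This gives a lower bound of $r/6$. Indeed, an algorithm with ratio less than $r/2$ holds at most $r^2/2$ special subsets in expectation after the initial sequence. So it holds some particular $S$ with probability at most $1/2$. On the continuation for $S$, its expected cost is at least $r/2$.

*Part 1.* Let $U=[r]\times[r^2]$. The initial sequence consists of the $r$ rows and the $r^2$ columns, and the columns are special. The continuation for a column is its complement. Without the column itself, each of its $r$ elements needs its own row or pays a penalty.

Rows and columns are rectangles, and the complement of a column can be presented as two rectangles. Under the map $(i,j)\mapsto(i,i^2,j,j^2)$, the conditions $(i-i_0)^2<1/2$, $(j-j_0)^2<1/2$ and $(j-j_0)^2>1/2$ all define halfspaces in $\mathbb R^4$.

*Part 2.* Take $r=b$ and the same set system, with the elements placed at any distinct grid points. Give every element requirement $b$. Each subset has coverage $b$ on the elements that it contained in Part 1, and coverage 1 on all others. Every support is then all of $U$.

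A solution that omits a column and has fewer than $b$ members also omits a row. After the continuation for that column, the element at their intersection has coverage less than $b$. It pays a penalty of at least $r$.

*Part 3.* Take $n=r^2$ collinear points. The initial sequence has one disk of cost $r$ containing all the points, and a special unit-cost disk for each single point. The continuation for a point consists of at most two unit-cost disks that cover exactly the other points. □

## 7 Conclusion

For unit costs, bounded requirements and elements on a grid of polynomial size, disks and three-dimensional halfspaces admit a polylogarithmic competitive ratio with arbitrary penalties. We have no superconstant lower bound for these instances, so a constant ratio may be possible.

We also do not know whether the grid is necessary, that is, whether the ratio in Theorem 2 can be made polylogarithmic. Finally, our lower bound in terms of $b$ uses unequal coverages. It remains open whether a polylogarithmic ratio is possible for unbounded requirements when all coverages are 0 or 1.
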